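# Spectrum of a lattice Fokker–Planck operator in a strong random velocity field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the eigenvalues of a Fokker–Planck operator are distributed in angle when random advection dominates diffusion. The model is a periodic lattice in dimension $d\ge2$, with independent Gaussian velocities on the links and hopping rates exponential in the velocity. We let the Péclet number $\beta$ tend to infinity, uniformly over lattices of side at least $\beta$, so that the thermodynamic limit is included. The expected fraction of exactly real eigenvalues tends to one. On bounded ranges of $\beta^{-1}\log|\lambda|$ away from zero, the non-real eigenvalues have density of order $\beta^{-2}$ and are asymptotically uniform in angle within a wedge of half-angle $30^\circ$. Beyond it lie wedges of half-angle $45^\circ,54^\circ,60^\circ,\dots$, and the density falls by one power of $\beta$ at each boundary. The limiting angular profiles do not depend on dimension.

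## I. Introduction

This paper concerns the Fokker–Planck operator for a particle diffusing in a static random velocity field, when the velocities are large. There are two reasons to look at this regime. The existing theory of the spectrum is perturbative and does not reach it. Also, a non-real eigenvalue represents an oscillating relaxation mode, and one would like to know whether stronger stirring produces more such modes or fewer.

Chalker and Wang [1] calculated the eigenvalue density at weak disorder in the self-consistent Born approximation. They found a wedge around the negative real axis, which widens as the incompressible part of the flow grows. Their lattice simulations also showed many real eigenvalues. They attributed these to finite size, as in real random matrices, where the real fraction vanishes for large order [2]. Later work on random Markov generators deals mostly with graphs that lack spatial structure [3], and a recent survey [4] treats the lattice model in the same approximation as Ref. [1].

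We ask what becomes of the wedge at strong disorder in a large system. To our knowledge the question has not been posed before. We answer it for independent Gaussian link velocities and exponential hopping rates. Almost all eigenvalues become exactly real. The remainder, in the frequency ranges specified below, form nested wedges whose angles do not depend on the disorder strength. The wedges are produced by cycles of $3,4,5,\dots$ traps with comparable escape rates.

Some ingredients are known. For a *fixed* finite chain with generic exponential rates, Wentzell's theory makes all eigenvalues real in the strong-disorder limit [5,6]. This does not settle the matter in a large system, where level spacings vanish and near-degeneracies have positive density. Bony and Michel [7] used three symmetric wells to construct a diffusion with non-real small eigenvalues, at vanishingly small angles. One-way rings have served as solvable non-Hermitian models [8]. The angles we find are those of the Dmitriev–Dynkin bound for finite chains [9].

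Real eigenvalues are also known to persist in the localized regime of the Hatano–Nelson model [10]. There, a similarity transformation removes the non-Hermitian term locally. No such transformation exists for a flow with circulation on every plaquette. We use instead the positivity of the spanning-forest expansion.

In Sec. II we define the model, state the theorem and collect the tools. In Sec. III we count eigenvalues on a lattice whose side is a small power of $\beta$. In Sec. IV we transfer the counts to all larger lattices. Three appendices contain the technical arguments.

## II. Principles of calculation

Consider the periodic lattice of side $M$ in dimension $d\ge2$, with $N=M^d$ sites. An *edge* $e$ is a link together with a direction, and $\bar e$ is its reverse. The velocity along $e$ is $u(e)=2D\beta g(e)$, where $g(\bar e)=-g(e)$ and the variables on different links are independent standard Gaussians. This corresponds to the case $\Gamma_1=\Gamma_2$ of Ref. [1].

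The centre-difference rates $D+u/2$ used there turn negative at strong disorder unless the velocity is cut off. We use the rates $De^{u/2D}$. They agree with the former to first order, and they satisfy detailed balance for potential flow. With $D=1$,
$$w(e)=e^{\beta g(e)}.$$
Let $L$ have off-diagonal entries $w(xy)$ and zero row sums. Its transpose is the Fokker–Planck operator. We write each non-zero eigenvalue as
$$\lambda=-e^{\beta a-i\theta},\qquad |\theta|<\pi/2,$$
and call $a$ its *level* and $\theta$ its *angle*. The level of any $z\ne0$ is $\beta^{-1}\log|z|$. With $\langle\cdots\rangle$ the ensemble average, put
$$\mathcal N(\phi,\vartheta)=\frac1N\Big\langle\sum_{\lambda:\ \theta>\vartheta}\phi(a)\Big\rangle .$$

A one-way ring of $n$ states with rates $r_1,\dots,r_n$ has characteristic polynomial
$$P_{\mathbf r}(z)=\prod_i(z+r_i)-\prod_i r_i. \tag{1}$$
Take $\mathbf r=(e^{s_1},\dots,e^{s_{n-1}},1)$. Let $\Omega_n(\vartheta)$ be the integral, over $s\in\mathbb R^{n-1}$, of the number of roots with angle greater than $\vartheta$. Finally, set $\theta_n=\pi/2-\pi/n$.

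**Theorem.** *Fix $d\ge2$. The following limits hold as $\beta\to\infty$, uniformly in $M\ge\beta$.*

*(a) The expected fraction of eigenvalues that are real tends to $1$.*

*(b) Let $\phi\ge0$ be smooth and not identically zero, with compact support in $\mathbb R\setminus\{0\}$. For each $n\ge3$ there is a constant $\nu_n(\phi)\in(0,\infty)$ such that*
$$\beta^{n-1}\mathcal N(\phi,\vartheta)\to\nu_n(\phi)\,\Omega_n(\vartheta)\in(0,\infty),\qquad \theta_{n-1}<\vartheta<\theta_n .$$

*(c) For the same $\phi$, and including the endpoint $\vartheta=0$,*
$$\beta^{2}\mathcal N(\phi,\vartheta)\to12\pi\,\nu_3(\phi)\Big(\frac\pi6-\vartheta\Big),\qquad 0\le\vartheta<\frac\pi6 .$$

Throughout, $\beta$ is large, and $C,c$ are positive constants independent of $\beta$ and $M$.

We begin with the ring. The Dmitriev–Dynkin theorem [9] states that a $j\times j$ matrix ($j\ge2$) with non-negative off-diagonal entries and non-positive row sums has all its non-zero eigenvalues in $|\theta|\le\theta_j$. Equal rates in Eq. (1) attain $\theta_n$, so $\Omega_n(\vartheta)>0$ for $\vartheta<\theta_n$. The non-zero roots of Eq. (1) obey $c\min r_i\le|z|\le2\max r_i$.

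For $\vartheta>\theta_{n-1}$, only a bounded set of $s$ contributes to $\Omega_n(\vartheta)$. To see this, scale the root to $|z|=1$. Each factor in $\prod(1+z/r_i)=1$ has modulus at least $\sin\vartheta$, so each is bounded and $r_i\ge c$. If some rates could tend to infinity, the limit would be a shorter ring with a root at angle at least $\vartheta$, which is impossible.

The function $\Omega_n$ is continuous on this range. Indeed, a non-real $z$ and the rates $r_3,\dots,r_n$ determine $r_1^{-1}+r_2^{-1}$ and $(r_1r_2)^{-1}$, so any given angle occurs only on a null set of $s$.

For $n=3$, write
$$x_j=\frac{r_j}{r_1+r_2+r_3}=\tfrac13\big[1+2\rho\cos(\alpha+2\pi j/3)\big].$$
The roots are non-real precisely when $\rho<1/2$, and then $3\tan^2\theta=1-4\rho^2$. In particular $|s|\le C\log(1/|\theta|)$. The measure is
$$ds_1ds_2=\frac{dx_1dx_2}{x_1x_2x_3}=\frac{6\sqrt3\,\rho\,d\rho\,d\alpha}{1-3\rho^2+2\rho^3\cos3\alpha}.$$
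Integrating over $\alpha$ leaves
$$\frac{12\sqrt3\,\pi\rho\,d\rho}{(1-\rho^2)\sqrt{1-4\rho^2}}=12\pi\,|d\theta| .$$
Hence $\Omega_3(\vartheta)=12\pi(\pi/6-\vartheta)$, which is the origin of the uniform distribution.

We turn to the lattice. For a set of sites $W$, let $L_W$ be the principal submatrix, $\chi_W(z)=\det(z-L_W)$ and $G_W=(z-L_W)^{-1}$. We omit $W$ when it is the whole lattice.

A *forest* $F$ on $W$ makes each site of $W$ a root or gives it one outgoing edge, without creating a cycle. Edges may leave $W$. Let $k(F)$ be the number of roots. Let $v(F)$ be the vector, indexed by links and with entries $0,\pm1$, that records the edges used and their directions. It determines $F$. The matrix-forest theorem [11] gives
$$\chi_W(z)=\sum_F z^{k(F)}e^{\beta g\cdot v(F)} . \tag{2}$$
We call $g\cdot v(F)+ak(F)$ the *score* of $F$ at level $a$. For fixed $z\ne0$, all the determinants (2) are almost surely non-zero.

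For $y\notin W$ define the exit amplitude
$$H_W(z;x,y)=\sum_{x'\in W}G_W(x,x')\,w(x'y),$$
extended by $\delta_{xy}$ for $x\notin W$. By the same theorem, $\chi_WH_W$ is the part of Eq. (2) in which the path from $x$ ends at $y$. Therefore
$$|H_W(z;x,y)|\le A_W(z)\,H_W(|z|;x,y),\qquad A_W(z)=\frac{\chi_W(|z|)}{|\chi_W(z)|}. \tag{3}$$
The amplitude on the right is an exit probability for the particle killed at rate $|z|$.

We also use Cramer's rule in the form
$$(Y^{-1})_{xy}=\sum_\gamma\prod_i(-Y_{\gamma_i\gamma_{i+1}})\,\frac{\det Y_{\gamma^c}}{\det Y}, \tag{4}$$
where $\gamma$ runs over sequences of distinct indices from $x$ to $y$.

The next lemma controls ties and cancellations, and is proved in Appendix A. Part (i) is a version of the isolation lemma [12].

**Lemma 1.** *Let $P=\sum_vc_ve^{\beta g\cdot v}\not\equiv0$ involve $E$ links, with fixed complex coefficients and $v\in\{-4,\dots,4\}^E$.*

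*(i) Consider the terms whose modulus is within a factor $e^{\beta\epsilon}$ of the largest. The probability that their vectors $v$ have affine dimension at least $j$ is at most $C_j(E\epsilon)^j$.*

*(ii) If $P'$ is the sum of the terms with prescribed exponents on $j$ given links, then $\langle|P'/P|^{1/16}\rangle\le C^j$.*

*(iii) Suppose $E\le\beta^{1/4}$. For every $K$ there is a $K'$ such that, with probability at least $1-\beta^{-K}$, the sum of the moduli of the terms is at most $C_K$ times the largest, and at most $\beta^{K'}|P|$.*

Summing (ii) over the possible exponents gives, for any set $\gamma\subset W$ of $j$ sites,
$$\langle A_W(z)^{1/16}\rangle\le C^{|W|},\qquad \big\langle|z^j\chi_{W\setminus\gamma}(z)/\chi_W(z)|^{1/16}\big\rangle\le C^j . \tag{5}$$
Here we used that $z^j\chi_{W\setminus\gamma}$ collects the forests in which every site of $\gamma$ is a root.

## III. Application to a small lattice

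Fix $n\ge3$, a function $\phi$ as in part (b), and a compact neighbourhood $J$ of its support with $0\notin J$. Let $B$ be a power of $2$ with $B\le\beta\le2B$. In this section the lattice has side $m=\lceil B^\kappa\rceil$. We take $\kappa>0$ so small that every power $N^C$ appearing below is less than $\beta^{1/4}$.

Put $\epsilon=N^3/B$, and let $\delta$ stand for any quantity of the form $C^Ne^{-N^3}$. There are at most $C^N$ forests, so those trailing the best score by $\epsilon$ have total relative weight at most $\delta$.

We shall repeatedly obtain approximations
$$\chi(z)=P(z)+O(\delta)P(|z|), \tag{6}$$
where $P$ has non-negative coefficients and degree at most $N$. In terms of the roots $\mu$ of $P$,
$$\frac{|P(z)|}{P(|z|)}\ge\prod_\mu\frac{|z-\mu|}{|z|+|\mu|}.$$
An eigenvalue at which Eq. (6) holds is thus within relative distance $e^{-N}$ of a root. If Eq. (6) holds on an annulus, Rouché's theorem pairs the two sets of zeros away from its boundary, with the same accuracy.

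Let $\mathcal F(a,t)$ be the set of forests within $t$ of the best score at level $a$. Its dimension means the affine dimension of its vectors $v(F)$. Applying Lemma 1(i) on a grid of levels with spacing $N^2\epsilon$ gives
$$\mathrm{Prob}\big[\dim\mathcal F(a,N^3\epsilon)\ge j\text{ for some }a\in J\big]\le N^C\beta^{1-j},\qquad j=n,n+1. \tag{7}$$
We denote the event with $j=n+1$ by $\mathcal E$.

### A. Exchanging trees

Let $T$ be a tree of a forest $F_0$, and let $F$ be any forest. Exchanging the outgoing edges of the sites of $T$ between $F$ and $F_0$ produces two forests with the same total score. Arguments of this kind underlie the nesting of optimal forests in Ref. [6]. We need two consequences.

First, write $\chi=\sum c_kz^k$, and let $\hat c_k$ and $\hat c_k'$ be the two largest terms of $c_k$. Then
$$\hat c_{k-1}\hat c_{k+1}\le\hat c_k\hat c'_k<\hat c_k^{\,2}\quad\text{almost surely},\qquad 2\le k<N. \tag{8}$$
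Indeed, some tree of the best forest with $k+1$ roots contains no root of the best forest with $k-1$ roots. Exchanging on that tree gives two distinct forests with $k$ roots.

Second, call a forest a *move* if it agrees with $F_0$ outside one tree $T$ and has exactly one edge leaving $T$. Suppose $F_0$ is optimal at some level, and $f$ is an edge of $F$ leaving $T$. Then there is a move $F^f$, with exit $f$, whose score at that level is at least that of $F$.

To construct it, first exchange on $T$, so that $F$ agrees with $F_0$ outside $T$. Then exchange on the set of sites whose path contains $f$. No edge of the modified $F$ enters this set, so both results are again forests. At each step the discarded forest scores no more than $F_0$, which proves the claim.

A *circuit* consists of a forest $F_0$, $n$ of its trees $T_1,\dots,T_n$, and moves $F_1,\dots,F_n$. We require that $F_i$ have no root in $T_i$ and that its exit lead from $T_i$ to $T_{i+1}$, with indices taken mod $n$. We fix one cyclic labelling for each circuit. Put
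$$u_i=v(F_i)-v(F_0),\qquad h_i=g\cdot u_i,\qquad r_i=e^{\beta h_i}.$$
The $u_i$ have disjoint supports. Performing the moves in a proper subset $I$ of $\{1,\dots,n\}$ gives a forest $F_I$. The contribution of all the $F_I$ to $\chi$ is a monomial in $z$ times $P_{\mathbf r}(z)$.

### B. Large angles require circuits

**Proposition 2.** *Outside $\mathcal E$, suppose an eigenvalue has level $a\in\operatorname{supp}\phi$ and angle $\theta>\theta_{n-1}+Ce^{-N}$. Then there is a circuit with $|h_i-a|\le\epsilon$ such that every forest in $\mathcal F=\mathcal F(a+\epsilon,N^3\epsilon)$ is one of its $F_I$.*

*Proof.* Let $F_0$ be optimal at level $a+\epsilon$. Let $S$ be its root set, $U$ the complement of $S$, and $T_x$ the tree rooted at $x$. Put $r=e^{\beta a}$, and take $r/4\le|z|\le4r$.

We first eliminate $U$. Optimality of $F_0$ gives
$$|z|\operatorname{tr}G_U(0)=|z|\,\chi_U'(0)/\chi_U(0)\le\delta .$$
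For $U'\subset U$ we have $0\le G_{U'}(0;x,y)\le G_U(0;y,y)$. Hence
$$\chi_{U'}(z)/\chi_{U'}(0)=\det[1+zG_{U'}(0)]=1+O(\delta).$$
By Eq. (4), every entry of $G_U(z)$ equals that of $G_U(0)$ up to a factor $1+O(\delta)$.

Up to such factors, the Schur complement of $z-L$ on $S$ has off-diagonal entries $-q_{xy}$ and row sums $zm_x$. Here $m_x=1+[L_{SU}G_U(0)\mathbf 1]_x\ge1$. The number $\chi_U(0)q_{xy}$ is the total weight of forests with root set $S\setminus x$ in which the path from $x$ ends at $y$.

Discard $q_{xy}$ unless one of these forests lies in $\mathcal F(a+\epsilon,2\epsilon)$. Each discarded rate is at most $\delta r$. In the forest expansion of the Schur complement, cutting the corresponding edge increases the modulus of a term by a factor of at least $1/\delta$. The discarded terms therefore have relative weight $O(\delta)$.

Let $X$ be the set of roots that retain a rate. Let $Q$ be the restriction to $X$ of the generator with the retained rates $q_{xy}/m_x$. We have shown that
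$$\text{Eq. (6) holds with }P(z)=\text{const}\cdot z^{|S|-|X|}\det(z-Q). \tag{9}$$

For each $x\in X$, take a forest responsible for a retained rate. Apply the exchange construction to the first edge by which the path from $x$ leaves $T_x$. This gives a move $F_x$ with root set $S\setminus x$ and exit $e_x$. Put $u_x=v(F_x)-v(F_0)$, and let $u_x^\circ$ be its part inside $T_x$. Then $h_x=g\cdot u_x$ satisfies $|h_x-a|\le\epsilon$.

The $u_x$ are linearly independent. A relation would require a pair with $e_y=\bar e_x$ and $u_x^\circ=u_y^\circ=0$. This gives $h_x=-h_y$, which is impossible because $a$ is bounded away from zero. Outside $\mathcal E$ it follows that $|X|\le n$.

By Eq. (9) and the Dmitriev–Dynkin theorem, the assumed angle forces $|X|=n$ and $Q$ irreducible. The $u_x$ then exhaust the available dimension, so every $F\in\mathcal F$ satisfies
$$v(F)=v(F_0)+\sum_{x\in X}t_xu_x \tag{10}$$
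for some real $t_x$. By irreducibility, the edges between trees that occur in forests of $\mathcal F$ connect every $T_x$, $x\in X$, to every other.

If all these edges are among the $e_x$, they form a single $n$-cycle. Then each $t_x$ is $0$ or $1$, which is the assertion. Appendix B shows that in the remaining case Eq. (6) holds at $|z|=r$ with a polynomial having only real roots. That contradicts the assumed angle. ∎

### C. Counting circuits

For a given circuit, the $h_i$ are independent Gaussians of variance at least one, with densities $p_i$. They are independent of the part of $g$ orthogonal to the $u_i$.

Reset each $h_i$ to $h_n$ by moving $g$ along $u_i$. This changes any score by at most $n\max|h_i-h_n|$. Call the circuit *active* if, after resetting, the $F_I$ beat all other forests at level $h_n$ by at least $N^2\epsilon$. Activity does not depend on $h_1,\dots,h_{n-1}$. Define
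$$\nu_B=\frac1N\sum_{\text{circuits}}\Big\langle\mathbf 1_{\rm active}\,\phi(h_n)\prod_{i<n}p_i(h_n)\Big\rangle ,$$
which depends on $B$ but not on $\beta$. Put $s_i=\beta(h_i-h_n)$, and call the circuit *tight* if $\max|s_i|\le N$.

For an active, tight circuit, $\mathcal F(a,\epsilon)=\{F_I\}$ at every level in the annulus $|\log(|z|/r_n)|\le2N$. Different such circuits therefore have disjoint annuli. By Eq. (6), each annulus contains $n-1$ eigenvalues, paired with the non-zero roots of $P_{\mathbf r}$. In particular there are at most $N$ such circuits.

Let $0\le\psi(\theta)\le1$ vanish for $\theta\le\theta_{n-1}+\zeta$, and have Lipschitz constant at most a power of $\beta$. Here $\zeta>0$ is fixed or, if $n=3$, may be a negative power of $\beta$.

Outside $\mathcal E$, every eigenvalue with $\phi(a)\psi(\theta)\ne0$ belongs to an active, tight circuit. The circuit of Proposition 2 is active because resetting and changing level alter scores by only $O(N\epsilon)$. It is tight because $P_{\mathbf r}$ then has a root of angle greater than $\theta_{n-1}+\zeta/2$, so that $|s|\le C\log\beta$ by Sec. II.

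Let $\Psi(s)$ be the sum of $\psi$ over the non-zero roots of $P_{\mathbf r}$. We may replace $\sum_\lambda\phi(a)\psi(\theta)$ by the sum of $\phi(h_n)\Psi(s)$ over active, tight circuits. The error is $O(N)$ on $\mathcal E$. Otherwise it is $O(N^2/\beta)$, and it vanishes unless the event (7) with $j=n$ occurs. Its mean is thus at most $N^C\beta^{-n}$.

Now integrate over $h_i=h_n+s_i/\beta$, using $p_i(h_i)=p_i(h_n)[1+O(N/\beta)]$. The result is
$$\frac{\beta^{n-1}}N\Big\langle\sum_\lambda\phi(a)\psi(\theta)\Big\rangle=\nu_B\,[1+O(\beta^{-1/2})]\int\Psi\,ds+O(\beta^{-1/2}). \tag{11}$$

We also need $\nu_B\ge c$. Orient the boundary of a lattice square of side $n$, and mark $n$ non-adjacent sites on it. Put $b=1+\max_J|a|$. With probability at least $c$, the forward edges from unmarked sites have $g\ge b$ and all edges leaving the loop have $g\le-b$.

Give the forward edges from the marked sites the common value $g=a\in J$. At level $a$, an unmarked site scores best by moving forward. A marked site scores best by moving forward or by being a root. In both cases the margin is at least $1$. These choices place no constraint on the rest of the forest.

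By Lemma 1(i), the best forest on the remaining sites leads by $N^2\epsilon$ except with probability $O(N^3\epsilon)$. When it does, we have an active circuit. Summing over translates of the square gives $\nu_B\ge c$.

### D. Separation of eigenvalues

For part (c) we need the following fact, with $n=3$.

*There is a $K_1$ such that, except with probability $o(\beta^{-2})$, every eigenvalue with level in $\operatorname{supp}\phi$ is simple and at relative distance at least $\beta^{-K_1}$ from all others.*

The derivation of Eq. (9) and of $|X|\le n$ made no use of the angle. Outside $\mathcal E$, Cauchy's formula therefore shows that only four consecutive coefficients of $\chi$ matter near any such level. So Eq. (6) holds on $r/4\le|z|\le4r$ with $P=z^kp(z)$, where
$$p(z)=c_k+c_{k+1}z+c_{k+2}z^2+c_{k+3}z^3,\qquad 1\le k\le N-3 .$$

Expand the discriminant of $p$ into products of four forest weights. By Eq. (8), the product $\hat c_{k+1}^2\hat c_{k+2}^2$ is strictly larger than every other, so it cannot be cancelled. Apply Lemma 1(iii) to all these discriminants and to all the $c_j$. Except with probability $\beta^{-3}$,
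$$|\operatorname{Disc}p|\ge\beta^{-K'}\hat c_{k+1}^2\hat c_{k+2}^2,\qquad \hat c_j\le c_j\le C\hat c_j .$$

The $\hat c_j$ are log-concave. The roots $|\mu_1|\le|\mu_2|\le|\mu_3|$ of $p$ thus have moduli comparable to the successive ratios $\hat c_j/\hat c_{j+1}$. The discriminant bound becomes
$$\prod_{i<j}|1-\mu_i/\mu_j|^2\ge c\beta^{-K'}.$$
Each factor is at most $4$, so the roots are separated. Rouché's theorem transfers the separation to $\chi$.

For part (a) a simpler fact suffices. By Lemma 1(i) and Eq. (8), with probability $1-O(N^2\epsilon)$ we have $c_{k-1}c_{k+1}\le\delta c_k^2$ for all $k$. Each term $c_kz^k$ then dominates on some circle. Rouché's theorem puts exactly one eigenvalue near each $-c_k/c_{k+1}$. Thus, with probability $1-o(1)$, all eigenvalues of the small lattice are real and widely separated.

## IV. Comparison with large lattices

In this section $J$ is any bounded interval, and $\phi\ge0$ is smooth with support in $J$. The level zero is allowed. Distances are measured in the maximum norm. The following estimate is proved in Appendix C.

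**Proposition 3.** *There is a $c>0$ such that the following holds for each $K$ and all large $\beta$. If $M,t\ge\beta^{\kappa/2}$, the level of $z$ is in $J$, and $W$ is a fixed set with $x\in W$ and $y\notin W$, then*
$$\mathrm{Prob}\big[|H_W(z;x,y)|>e^{c(t-2|x-y|)}\big]\le\beta^{-K}e^{-2t/\beta^4}.$$

To factor $\chi$ in a translation-invariant way, we order the sites by independent uniform labels, a device familiar from entropy theory [13]. Let $U_x$ consist of $x$ and its predecessors. Then
$$\chi=\prod_xR_x,\qquad R_x=\frac{\chi_{U_x}}{\chi_{U_x\setminus x}}=\frac1{G_{U_x}(x,x)}.$$
Define $R^\ell_x$ in the same way from $U'_x=\{y\in U_x:|y-x|\le\ell\}$. Its law is the same for all $M\ge20\ell$. The resolvent identity gives
$$R_x/R_x^\ell=1-\sum_{y\in U_x\setminus U_x'}H_{U'_x}(x,y)\,H_{U_x\setminus x}(y,x).$$
For $\beta^{\kappa/2}\le\ell\le M/20$ and any $K$, Proposition 3 therefore implies
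$$\mathrm{Prob}\big[|R_x/R_x^\ell-1|>e^{-c\ell}\big]\le\varepsilon_\ell:=\beta^{-K}e^{-\ell/\beta^4}. \tag{12}$$

### A. Smooth counts

Both $\log|R_x|$ and $\log|R_x^\ell|$ have second moment at most $\beta^C$. The lower tail is controlled by Eq. (5). The upper tail is controlled by Proposition 3 and the identity
$$R_x=z+\sum_yw(xy)\big[1-H_{U_x\setminus x}(y,x)\big].$$
Take $\ell=\lfloor m/20\rfloor$. By Eq. (12) and the Cauchy–Schwarz inequality, $N^{-1}\langle\log|\chi(z)|\rangle$ is the same for all $M\ge m$, up to an error smaller than any power of $\beta$.

For $f=\phi(a)\psi(\theta)$, with $\psi$ fixed and smooth on the circle,
$$\sum_\lambda f(\lambda)=\frac1{2\pi}\int\Delta f\,\log|\chi|\,d^2z,\qquad \int|\Delta f|\,d^2z\le C\beta .$$
Consequently, for every $K$,
$$N^{-1}\Big\langle\sum_\lambda\phi(a)\psi(\theta)\Big\rangle\ \text{ varies by }O(\beta^{-K})\text{ over }M\ge m. \tag{13}$$

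We can now prove part (b). At $\beta=2B$, Eq. (11) applies to the small lattices belonging to both $B$ and $2B$. Comparing them by Eq. (13), with $\int\Psi\,ds>0$, gives
$$\nu_{2B}=\nu_B[1+O(B^{-1/2})]+O(B^{-1/2}).$$
So $\nu_B$ converges to a finite limit $\nu_n(\phi)$, which is positive since $\nu_B\ge c$. Equations (11) and (13) give the limit for smooth $\psi$. Continuity of $\Omega_n$ extends it to the indicator of $\theta>\vartheta$. This proves (b), and also (c) for $\vartheta>0$.

### B. Exactly real eigenvalues

Smooth counts cannot distinguish a real eigenvalue from a nearly real one. For that purpose we count sign changes.

Divide the axis of levels into dyadic intervals $I$ of length $\eta$, and let
$$\sigma_M(\eta)=\frac1N\sum_I\big(\min_I\phi\big)\ \mathrm{Prob}\big[\chi(-e^{\beta a})\text{ has opposite signs at the ends of }I\big].$$
This is a lower bound for the $\phi$-weighted density of real eigenvalues. It does not decrease when $\eta$ is halved.

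Say that $x$ *flips* on $I$ if $R_x^\ell$ has opposite signs at the two ends. Let $q_I$ be the probability of this, and let $q$ be its maximum over the intervals that contribute. Counting zeros and poles gives $\sum_Iq_I\le C\ell^d$.

Except with probability $2N\varepsilon_\ell$, the sign of $\chi$ changes precisely when the number of flips is odd. Flips more than $2\ell+1$ apart are independent, so such a pair occurs with probability at most $N^2q_I^2$.

In the absence of such a pair, the indicator of an odd number of flips equals
$$\sum_x n_x^{-1}\,\mathbf 1[x\text{ flips and }n_x\text{ is odd}],$$
where $n_x$ counts the flips within $2\ell+1$ of $x$. The mean of each summand does not depend on $M$. Hence, for $20\ell\le M\le M'$,
$$|\sigma_M(\eta)-\sigma_{M'}(\eta)|\le C\big(\varepsilon_\ell/\eta+M'^{\,3d}q\big). \tag{14}$$

To bound $q$, note that a flip requires a zero in $I$ of one of two determinants $\chi_W$, with $|W|\le C\ell^d$. At an endpoint $z$ of $I$ this forces
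$$A_W(z)\ge(2\beta\eta|W|)^{-1}. \tag{15}$$
We use Eq. (14) in two stages. Put $M_0=\lceil\beta^{32d}\rceil$.

First take $M=m$, $M'\le M_0$ and $\ell=\lfloor m/20\rfloor$. Choose $\eta=\eta_0$ comparable to a sufficiently large negative power of $\beta$. By Eq. (15) and Lemma 1(iii), the right side of Eq. (14) is at most $\beta^{-3}$.

Next take $M_0\le M\le M'\le2M$, with $\ell=\lfloor M/20\rfloor$ and $\eta=\eta_M=2^{-\lfloor\sqrt M\rfloor}$. Use Eq. (12) to compare flips at range $\ell$ with flips at range $\ell'=\lfloor M^{1/(4d)}\rfloor$. Applying Eqs. (15) and (5) at the shorter range gives
$$q\le2\varepsilon_\ell+2\varepsilon_{\ell'}+C^{M^{1/4}}(\beta M\eta_M)^{1/16}.$$
Since $\beta^4\le M^{1/(8d)}$, the right side of Eq. (14) is less than $1/M$. With monotonicity in $\eta$, we obtain
$$\sigma_{M'}(\eta_{M'})\ge\sigma_M(\eta_M)-1/M .$$
Summing over successive doublings shows that, for every $M\ge m$,
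$$\frac1N\Big\langle\sum_{\lambda<0}\phi(a)\Big\rangle\ge\sigma_m(\eta_0)-2\beta^{-3}. \tag{16}$$

We now finish part (c), with $\phi$ as in the theorem. Choose $\eta_0\le\beta^{-K_1-5}$. By Sec. III D, $\sigma_m(\eta_0)$ equals the weighted real density of the small lattice up to $o(\beta^{-2})$.

By the same separation estimate, its non-real eigenvalues have $|\theta|\ge\beta^{-K_1}/2$, up to the same error. Equation (11), with $\zeta$ a power of $\beta$, then bounds their weighted density by
$$2\beta^{-2}\big[\nu_3(\phi)\Omega_3(0)+o(1)\big].$$
Subtracting Eq. (16) from the total density, and using Eq. (13) with $\psi=1$, gives the same bound on $2\mathcal N(\phi,0)$ for every $M\ge m$. The matching lower bound follows by letting $\vartheta\downarrow0$.

For part (a), use instead the last paragraph of Sec. III D. The same subtraction shows that the weighted non-real density tends to zero for every smooth, compactly supported $\phi\ge0$. It remains to check that the levels do not escape to infinity.

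Since $\operatorname{Re}\lambda\le0$, the quantity $|r-\lambda|$ lies between $\max(r,|\lambda|)$ and twice that value, for $r>0$. Equation (2) therefore gives
$$\sum_\lambda\max(a,a_\lambda)=\max_F\,[g\cdot v(F)+ak(F)]+O(N/\beta),$$
where $a_\lambda$ is the level of $\lambda$, equal to $-\infty$ for $\lambda=0$. At $a=0$ the maximum is at most $\sum|g|$. At $a=-b<0$, any spanning tree shows that it is at least $-b-\sum|g|$. The expected fraction of eigenvalues with $|a_\lambda|\ge b$ is thus at most $C/b+1/N$. This completes the proof of the theorem. ∎

## V. Summary

For independent Gaussian link velocities and exponential rates in dimension $d\ge2$, strong advection drives almost all eigenvalues onto the real axis. In this regime the real eigenvalues survive the thermodynamic limit.

On bounded ranges of level away from zero, the remaining eigenvalues come mainly from cycles of three traps, and fill a wedge of half-angle $\pi/6$ uniformly in angle. Angles between $\theta_{n-1}$ and $\theta_n$ require $n$ traps and occur with density of order $\beta^{1-n}$. Dimension enters the limits only through the amplitudes $\nu_n$, which we have not evaluated.

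We make no claim about the continuum operator, about correlated velocities, or about the real eigenvalues seen at weak disorder in Ref. [1].

## Appendix A: Ties and cancellations

We prove Lemma 1.

(i) If the dimension is at least $j$, there are $j$ links on which $j+1$ of the large terms have affinely independent patterns of exponents. There are at most $C_jE^j$ choices of links and patterns. Fix one, and condition on all other links.

The largest term with pattern $\pi$ has modulus $e^{\beta(g\cdot\pi+b_\pi)}$, with $b_\pi$ now fixed. So $j$ linearly independent integer forms in the $j$ remaining Gaussians must lie in given intervals of length $2\epsilon$. Their determinant has modulus at least $1$, and the probability is at most $(2\epsilon)^j$.

(ii) As a function of one rate $w=e^{\beta g}$, $P$ is a power of $w$ times a polynomial $b\prod(w-\zeta_i)$ of degree at most $8$. Each term of this polynomial has modulus at most $|b|\prod(w+|\zeta_i|)$. Moreover
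$$\frac{w+|\zeta|}{|w-\zeta|}\le\big|\coth\tfrac12(\beta g-\log|\zeta|)\big| ,$$
and the square root of the right side has uniformly bounded mean. Hölder's inequality proves the case $j=1$, conditionally on all other links.

In general, let $P_i$ be the sum of the terms with the first $i$ exponents prescribed. The ratio $P_i/P_{i-1}$ does not depend on the first $i-1$ links. Integrating over the links in order gives $C^j$.

(iii) Take $\epsilon=3E/\beta$. The terms not within $e^{\beta\epsilon}$ of the largest then have total modulus at most half the largest. By (i), the others have dimension less than $j=2K+2$, except with probability $O(\beta^{-K-1})$.

In that case they are distinguished by their exponents on at most $j$ links, so there are at most $9^j$ of them. Prescribing on these links the exponents of the largest term gives a sum $P'$ of at least half its modulus. Now apply (ii) and Markov's inequality to each of the at most $(9E+1)^j$ possible sums $P'$.

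## Appendix B: Reversed exits

We complete the proof of Proposition 2, using its notation. Suppose a forest in $\mathcal F$ has an edge $f$ between trees that is not one of the $e_x$. Let $T$ be the tree that $f$ leaves.

By Eq. (10), $f=\bar e_l$ for some $l\in X$. The move $F^f$ lies in $\mathcal F$ and has $t_l=-1$. It agrees with $F_0$ inside $T_l$, so $u_l^\circ=0$. Call an index with this property *simple*. For simple $l$, the edge $e_l$ starts at the root $l$, and $g(\bar e_l)=-h_l$.

Deleting $f$ from $F^f$ changes the score by $2a+O(\epsilon)$. Since $F^f\in\mathcal F$, we must have $a<0$. It follows that no edge $\bar e_l$ with $l$ simple starts at a root of $F_0$, because adding it to $F_0$ would raise the score by $-2a+O(\epsilon)$.

Thus $F^f$ differs from $F_0$ inside $T$. Hence $T=T_k$ for a non-simple $k\in X$ with $t_k\ne0$. But $F^f$ does not use the link of $e_k$. So there is a $k'$ with $e_{k'}=\bar e_k$ and $t_{k'}=t_k$. This $k'$ is simple, because $F^f$ agrees with $F_0$ inside $T_{k'}$.

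These conclusions hold for every such edge $f$. Among the forests of $\mathcal F$, a simple tree $T_l$ can therefore be left only by $e_l$, and $T_k$ can be left only by edges $\bar e_l$ with $l$ simple. So no edge leads out of the family consisting of $T_k$ and the simple trees whose exits enter $T_k$.

By irreducibility this family accounts for all of $X$. Every forest in $\mathcal F$ agrees with $F_0$ inside all trees except $T_k$. There are two cases.

*All entries of $u_k^\circ$ are even.* Then $u_k^\circ$ is supported on links of $F_0$. The forests of $\mathcal F$ use only links of $F_0$ and the links of $e_l$, $l\ne k$. These links form an acyclic graph. Let $P$ be the part of Eq. (2) from all forests on that graph. It is the characteristic polynomial of a chain on an acyclic graph. Such a chain satisfies detailed balance, so $P$ has only real roots.

*Some entry of $u_k^\circ$ is $\pm1$.* Then $t_k$ is an integer for every $F\in\mathcal F$. Inside $T_k$, the forests $F_0$ and $F_k$ differ and have equally many edges, so each has an edge that the other lacks. As the entries of $v(F)$ lie in $[-1,1]$, this forces $t_k\in\{0,1\}$.

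An edge can leave $T_k$ only if $t_k=1$, and it must then start at the tail $y$ of $e_k$. Let $P$ be the part of Eq. (2) from all forests of this description. With $r_l=w(e_l)$ and $R=e^{\beta g\cdot u_k^\circ}$, it is a monomial in $z$ times
$$\prod_{l\ne k}(z+r_l)\,\Big[1+R+R\sum_{l:\ e_l\text{ ends at }y}\frac1{r_l(z+r_l)}\Big].$$
The bracket has non-zero imaginary part for non-real $z$, so again all roots are real.

In both cases $P$ includes every forest of $\mathcal F$. At level $a$, the omitted forests trail $F_0$ by at least $N^3\epsilon-N\epsilon$. This gives Eq. (6), as required.

## Appendix C: Decay at complex frequency

We prove Proposition 3. The argument combines dilute resonant regions with fractional moments, following ideas from the theory of Anderson localization [14].

*Trapping.* Put $b=1+\sup_J|a|$, and kill the particle at rate $|z|$. The probability that it ever crosses an edge with $g<-b$ is at most $2de^{-\beta}$.

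Suppose it has crossed no such edge when it first reaches distance $3j$ from its start, at a site $p$. Its history involves only links meeting the cube of radius $3j-1$. The site $p$ has one such link, and the next site outward, $p'$, has none.

With conditional probability at least $c$, we have $g(pp')\ge b$, the other unexamined edges from $p$ have $g\le0$, and all edges from $p'$ have $g\le-b$. The particle is then killed at $p$ or $p'$ with probability at least $c$. Hence the mean probability of reaching distance $\ell_0=\lceil\log^2\beta\rceil$ is at most $Ce^{-c\ell_0}$.

*Good cells.* Divide the lattice into a grid of cells with sides between $\ell_0$ and $2\ell_0$. A cell and its $3^d-1$ neighbours form its *block*. For a small constant $c_1$, call a cell *good* if:

1. from each of its sites, the killed particle leaves the block with probability at most $e^{-2c_1\ell_0}$;
2. $A_{W\cap Y}(z)\le e^{c_1\ell_0}$ for every union $Y$ of cells of the block.

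By the trapping estimate and Lemma 1(iii), the probability that a cell is bad is at most a number $p_0$ smaller than any power of $\beta$. Badness depends only on the links meeting the block.

Let $\mathcal B$ be the part of $W$ in bad cells, and put $W_0=W\setminus\mathcal B$. By Eq. (3), the exit amplitudes from a site of $W_0$, within $W_0$ and its block, are each at most $e^{c_1\ell_0}$. Those leading out of the block have total modulus at most $e^{-c_1\ell_0}$.

Decompose $H_{W_0}(p,p')$ at this first exit, choosing $p$ to maximize $|H_{W_0}(p,p')|e^{8c|p-p'|}$. For $c$ small enough, the terms leaving the block contribute at most half the maximum. This gives
$$|H_{W_0}(p,p')|\le e^{C\ell_0-8c|p-p'|}. \tag{C1}$$

*Bad cells.* Apply Eq. (4) to the Schur complement of $z-L_W$ on $\mathcal B$. Its off-diagonal entries are $-\sum_{p''}w(pp'')H_{W_0}(p'',p')$, and its principal minors are $\chi_{W\setminus\gamma}/\chi_{W_0}$. With Eq. (C1) we obtain
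$$|H_W(x,y)|\le\sum_{\gamma\subset\mathcal B}e^{C\ell_0(j+1)-8c|\gamma|}Z_\gamma,\qquad Z_\gamma=\Big|\frac{\chi_{W\setminus\gamma}}{\chi_W}\Big|\prod_{i=1}^j\sum_pw(\gamma_ip). \tag{C2}$$
Here $\gamma$ is a sequence of $j\ge0$ distinct sites, and $|\gamma|$ is the length of the polygon $x,\gamma_1,\dots,\gamma_j,y$.

For each fixed $\gamma\subset W$, Eq. (5) and the Cauchy–Schwarz inequality give $\langle Z_\gamma^{1/32}\rangle\le e^{C\beta^2j}$. By a union bound, except with probability $Ce^{-ct/128}$,
$$Z_\gamma\le\exp\big[\beta^{5/2}j+c(|\gamma|+t)/4\big]\quad\text{for all }\gamma\subset W. \tag{C3}$$

We also need
$$j\le(|\gamma|+t)/\beta^3\quad\text{for all }\gamma\subset\mathcal B. \tag{C4}$$
Suppose this fails for some $\gamma$, and put $k=\lceil(|\gamma|+t)/\beta^4\rceil$. Since $C\ell_0^d\le\beta$, we can select $k$ of its sites whose cells depend on disjoint sets of links.

In their order along $\gamma$, these sites form a polygon from $x$ of length at most $k\beta^4$. The number of such polygons is at most
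$$e^k\Big(\sum_pe^{-|p|/\beta^4}\Big)^k\le(C\beta^{4d})^k .$$
Thus Eq. (C4) fails with probability at most $\sum_{k\ge t/\beta^4}(C\beta^{4d}p_0)^k$. For large $\beta$, the two failure probabilities add up to less than $\beta^{-K}e^{-2t/\beta^4}$.

When Eq. (C4) holds, $(C\ell_0+\beta^{5/2}+\beta)j\le c(|\gamma|+t)/4$. Inserting this and Eq. (C3) into Eq. (C2) gives
$$|H_W(x,y)|\le e^{C\ell_0+ct/2}\sum_\gamma e^{-\beta j-7c|\gamma|}\le e^{c(t-2|x-y|)},$$
which proves the proposition.

## References

[1] J. T. Chalker and Z. J. Wang, Phys. Rev. E **61**, 196 (2000), cond-mat/9906299; Phys. Rev. Lett. **79**, 1797 (1997).

[2] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994).

[3] C. Timm, arXiv:0905.2859; G. Nakerst, S. Denisov and M. Haque, arXiv:2302.12762.

[4] W. Tarnowski, D. Chruściński, S. Denisov and K. Życzkowski, *The many faces of random Markov generators*, arXiv:2612.42745.

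[5] A. D. Wentzell, Soviet Math. Dokl. **13**, 65 (1972).

[6] T. Gan and M. Cameron, *A graph-algorithmic approach for the study of metastability in Markov chains*, arXiv:1607.00078.

[7] J.-F. Bony and L. Michel, *Real diffusion with complex spectral gap*, arXiv:2310.04203.

[8] J. Feinberg and A. Zee, cond-mat/9706218.

[9] N. Dmitriev and E. Dynkin, Izv. Akad. Nauk SSSR Ser. Mat. **10**, 167 (1946); R. B. Kellogg and A. B. Stephens, Linear Algebra Appl. **20**, 179 (1978).

[10] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996); I. Goldsheid and S. Sodin, arXiv:1707.02181.

[11] S. Chaiken, SIAM J. Algebraic Discrete Methods **3**, 319 (1982).

[12] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Combinatorica **7**, 105 (1987).

[13] J. C. Kieffer, Ann. Probab. **3**, 1031 (1975).

[14] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983); M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).
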